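# signSGD Can Generalise with One Worker and Fail with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein et al. (2019) found that distributing signed updates by majority vote costs test accuracy, and suggested that regularisation or momentum might recover it. We determine where such methods go after they have fitted the training set. For any smooth model trained on the squared loss with label noise, we prove that signSGD, Signum, Lion, their majority votes, and Adam with fixed $(\beta_1,\beta_2)$ converge, as the learning rate vanishes, to an explicit diffusion among the regular interpolating solutions. A share $a$ of the update noise is linear in the gradient noise and drives the model towards flat minima. The rest makes it wander. We solve this diffusion for a wide two-layer network and obtain the exact test error curve, which tends to zero **if and only if $a\ge 1/2$**. One signSGD worker has $a=2/\pi$ and generalises. A majority of three has $a=3/(2\pi)$ and does not, nor does any larger odd majority. Weight decay narrows this gap, and worker momentum $\beta\ge 1/5$ closes it.

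## 1 Introduction

A large network can fit its training data in many ways, and the optimiser decides which of them is deployed. Bernstein et al. (2019) asked four things of a distributed optimiser:

- **D1:** it converges quickly;
- **D2:** it generalises;
- **D3:** it communicates little;
- **D4:** it survives faulty workers.

Their theory of signSGD with majority vote addresses D1, D3 and D4. On D2 they reported a gap to SGD and left it open. A bound on the training gradient cannot settle this question, since the gradient vanishes at good and bad interpolators alike.

We study the slow motion among interpolators, which takes about $\eta^{-2}$ steps at learning rate $\eta$. Theorem 1 identifies this motion for a class of optimisers that includes the full algorithm of Bernstein et al., with momentum and weight decay. Theorem 2 turns it into a test error for a network that can memorise its labels. In that network the outcomes are as follows.

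| Update rule | Linear share $a$ | Limiting test error |
|---|---|---|
| SGD | $1$ | zero |
| signSGD, one worker | $2/\pi\approx0.637$ | zero |
| Mean of $M$ signs | $2/\pi$ | zero |
| Majority of 3 signs | $3/(2\pi)\approx0.477$ | positive |
| Majority of $M$ signs, $M$ odd and growing | decreases to $4/\pi^2\approx0.405$ | positive |
| Signum with majority vote, $M$ odd, $\beta\ge1/5$ | $>1/2$ | zero |

From a large initialisation, the positive errors are arbitrarily close to that of the zero predictor. No worker is faulty, the noise is exactly Gaussian, and the training loss vanishes in every row. The failure comes from the vote itself.

## 2 Related Work

**Majority vote:** later work has strengthened the fault tolerance of the vote to cover omniscient adversaries (Mengoli et al., 2025). Paz et al. (2026) show that majority is minimax optimal for robustness among binary aggregators. These guarantees concern optimisation rather than the choice of interpolator.

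**Generalisation of signed updates:** Wilson et al. (2017) and Zou et al. (2023) construct problems on which full-batch adaptive methods generalise badly. Karimireddy et al. (2019) note that signed updates leave the span of the gradients, and repair this with error feedback. Our separation has a different source. One worker and three workers have the same mean update direction to first order, and differ in the covariance of their noise.

**Motion among minimisers:** Blanc et al. (2020) showed that label noise drives SGD towards flat minima. Li et al. (2022) derived the limit on the $\eta^{-2}$ time scale from the framework of Katzenberger (1991). We borrow their idea of following the iterate through a map that is constant along the fast dynamics. The closest result to Theorem 1 is by Li et al. (2025), who treat Adam with $1-\beta_2=O(\eta^2)$ and find that label noise reduces the sharpness $\mathrm{tr}\,\mathrm{Diag}(H)^{1/2}$. In their regime the update is asymptotically linear in the noise. It excludes signs and fixed $\beta_2$, which produce the diffusion studied here. For SGD, momentum leaves the slow limit unchanged (Wang et al., 2024). For signed updates we find that it can decide the outcome.

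**Sign noise:** the arcsine covariance of a clipped Gaussian is classical (Van Vleck and Middleton, 1966). Stochastic differential equations for signSGD on the optimisation time scale appear in Compagnoni et al. (2025) and, with the arcsine covariance, in Xiao et al. (2025). The Fourier weights of majority are standard (O'Donnell, 2014).

## 3 Theory

### 3.1 Assumptions

Let $r:\mathbb R^P\to\mathbb R^n$ be the smooth map from weights to training residuals. Its Jacobian $J$ has columns $J_i$. The training loss is $\frac12|r|^2$.

**Assumption 1 (Label noise).** At each step, each of $M$ workers computes $\tilde g=J^\top(r+\sigma\xi)$, with $\sigma>0$ and a fresh, independent $\xi\sim\mathcal N(0,I_n)$.

This noise is unimodal and symmetric, as Bernstein et al. require. Let $\tilde g_{k,i}\in\mathbb R^M$ collect the workers' values for coordinate $i$ at step $k$. We study
$$x_{k+1}=x_k-\eta s_k-\eta^2\lambda x_k,\qquad s_{k,i}=F(\tilde g_{k,i},\dots,\tilde g_{0,i},0,0,\dots).\tag{1}$$
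The weight decay constant is $\eta\lambda\geq0$, the scale on which it competes with the noise.

**Assumption 2 (Scale-free rule).** $F$ is measurable, bounded and odd, and $F(cy)=F(y)$ for $c>0$. For independent standard Gaussians $z_l\in\mathbb R^M$, it also has the following properties.

1. *Fading memory.* For some $C$ and $q<1$, every $\ell\ge1$ and every history $y$ with $\|y\|:=\sum_lq^l|y_l|<\infty$,
$$\mathbb E|F(z_1,\dots,z_\ell,y)-F(z_1,\dots,z_\ell,0)|\le Cq^\ell(1+\|y\|).$$
2. *Positive gain.* $\kappa:=\sum_{l,w}\mathbb E[F(z)z_{l,w}]>0$.

Appendix A.1 verifies this for signSGD, Signum and Lion, with or without a vote. It also covers Adam with $\epsilon=0$, $\beta_1^2<\beta_2$ and no bias correction.

Now feed the rule two standard Gaussian sequences $(z_k)_{k\in\mathbb Z}$ and $(z'_k)_{k\in\mathbb Z}$, whose corresponding entries have correlation $\rho$. Call the outputs $s_k,s'_k$, and set
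$$Q(\rho)=\sum_{k\in\mathbb Z}\mathbb E[s_0s'_k],\qquad \psi(\rho)=\sum_{0\le l<l'}\mathbb E\big[s_0(|z_{-l}|^2-M)s'_{-l'}\big].$$
$Q$ is an odd power series with non-negative coefficients, and $|\psi(\rho)|\le C|\rho|$ (Appendix A.1). For a rule without memory, $\psi=0$. We rescale $F$ so that $Q(1)=1$.

**Definition 1.** The *linear share* of the rule is $a=Q'(0)\in(0,1]$.

### 3.2 The Implicit Bias of Scale-Free Optimisers

Call $x$ *regular* if $J$ has rank $n$ and its columns are non-zero and pairwise non-parallel. Let $\Gamma$ be the manifold of regular points with $r=0$. Put $D_i=|J_i|$, and let $V$ be the $P\times n$ matrix with rows $V_i=J_i/D_i$. Define
$$\rho=VV^\top,\quad K=JV,\quad G=VK^{-1},\quad \Pi=I-GJ,\quad L_{ii'}=Q(\rho_{ii'})-a\rho_{ii'}.$$
Here $K$ is symmetric positive definite, and $\Pi$ projects onto $\ker J$. The matrix $L$ is the covariance of the non-linear part of the noise. Finally, for any $P\times n$ matrix $Z$, define
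$$\mathcal T(Z)_i=\sum_{i'}Z_{i'}\cdot\partial_{i'}V_i .$$

> **Theorem 1 (Slow dynamics).** Run (1) from $x_0\in\Gamma$ under Assumptions 1 and 2. As $\eta\to0$, the process $x_{\lfloor t/\eta^2\rfloor}$ converges in law to the solution of
> $$dx=\Pi\Big[-\tfrac a2\mathcal T(V)+\mathcal T(Y)+e-\lambda x\Big]dt-\tfrac12G\big(\nabla^2r:\Pi L\Pi^\top\big)dt+\Pi L^{1/2}dB\tag{2}$$
> for as long as that solution stays in $\Gamma$. Here $B$ is a standard Brownian motion and
> $$Y=(VX-LJ^\top)K^{-1},\quad KX+XK=JLJ^\top,\quad e_i=\sum_{i'}\psi(\rho_{ii'})\,\partial_{i'}\log D_i.$$

Precisely, suppose that with probability $p$ the solution stays in $\Gamma$ on $[0,T]$ and lies in a given open set of paths. Then the interpolated iterates lie in that set with probability at least $p-o(1)$.

**Remark 1:** the limit does not involve $\sigma$, so averaging more noise draws on each worker cannot change it. It is also unchanged if a fixed minority of workers in a majority vote invert their signs, since this only reduces $\kappa$.

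**Remark 2:** the linear share reduces sharpness. Since $\partial_{i'}J_i=\partial_iJ_{i'}$,
$$\mathcal T(V)_i=D_i^{-1}\partial_i\|D\|_1-\sum_{i'}\rho_{ii'}\partial_{i'}\log D_i.$$
On $\Gamma$, $\|D\|_1$ is the sharpness found by Li et al. (2025). It is also proportional to the noise norm $\|\vec\sigma\|_1$ in the bounds of Bernstein et al.

**Remark 3:** the remaining share diffuses. For overparameterised linear regression with $\lambda=0$, equation (2) is just $dx=\Pi L^{1/2}dB$. For Signum with majority vote, all odd coefficients of $Q$ are positive (Appendix A.5). Entrywise powers of $\rho$ tend to $I$, so $L\succ0$. For any non-degenerate test distribution, the expected test loss then grows linearly in $t$, whatever the momentum. The slow limit of SGD does not move at all.

### 3.3 A Sharp Threshold for Generalisation

In a non-linear model, the effects in Remarks 2 and 3 compete. We now solve a case exactly.

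An input consists of one useful feature $h$ and a $d\times d$ array $A$ of useless features. All entries are independent standard Gaussians, and the label is $b_*h$. The model is a two-layer linear network of width $m$ with a skip connection:
$$\hat y=bh+\langle A,W\rangle,\qquad W=\frac1m\sum_{j=1}^mu_jv_j^\top.$$
All of $b,u_j,v_j$ are trained. There are $n=Nd$ examples for a fixed integer $N\ge5$. We take $b_*=m^{-2/5}$, so the labels are larger than the output of a random network but easy for it to memorise. Relative to the zero predictor, the test error is
$$\mathcal E=\frac{(b-b_*)^2+|W|_F^2}{b_*^2}.$$

Training starts from a network that has memorised the data. Set $b=0$ and draw all $u_j,v_j$ independently from $\mathcal N(0,\gamma_0^2I/d)$, with $\gamma_0>0$. Then add to $(u_j)$ the correction of least norm that fits the training set.

> **Theorem 2 (Exact test error).** Run (1) with $\lambda=d\Lambda$ and any rule satisfying Assumption 2. Let $\gamma(0)=\gamma_0$, $\theta(0)=1$ and
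> $$\frac{d\gamma^2}{dt}=1-2a-2\Lambda\gamma^2,\qquad \frac{d\theta}{dt}=\frac{2\Lambda\gamma(1-\theta)-N(a/\gamma^2+2\Lambda)\theta}{N+2\gamma}.\tag{3}$$
> Let $T_*\le\infty$ be the time at which $\gamma$ reaches zero. For every $T<T_*$ and $\delta>0$,
> $$\lim_{m\to\infty}\limsup_{d\to\infty}\limsup_{\eta\to0}\ \mathbb P\Big[\sup_{t\le T}\big|\mathcal E(x_{\lfloor t/(d\eta^2)\rfloor})-\theta(t)^2\big|>\delta\Big]=0.$$
> The training loss vanishes in the same limit. Moreover, **$\theta(t)\to0$ as $t\to T_*$ if and only if $a\ge1/2$.**

**Remark 1:** without weight decay and for $a\ne1/2$, the solution is
$$\gamma^2=\gamma_0^2+(1-2a)t,\qquad\theta=\left[\frac{\gamma\,(N+2\gamma_0)}{\gamma_0(N+2\gamma)}\right]^{2a/(2a-1)}.$$
If $a>1/2$, the test error reaches zero at the finite time $\gamma_0^2/(2a-1)$. If $a<1/2$, it stays above
$$\big(1+N/(2\gamma_0)\big)^{-4a/(1-2a)},$$
which tends to $1$ as $\gamma_0\to\infty$.

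**Remark 2:** SGD is not scale-free, but the same method applies. On its own slow clock its test error is $e^{-2t}$ (Appendix A.4).

### 3.4 Why the Threshold Is One Half

Here is an informal account, which the proofs do not use. Take $b_*=0$ and a vote without momentum, and ignore the skip weight. A step changes $|x|^2$ by $\eta^2P-2\eta\langle x,s\rangle$, where $P=2md$. The first term pushes the weights outwards.

The linear share of the noise keeps the residual fluctuating, with $\mathbb E|r|^2\approx\eta a\gamma d/\kappa$ when $\sigma=1$. The mean update $\kappa Vr$ pulls the residual back. Because the network is homogeneous of degree two, this also pulls the weights inwards:
$$\mathbb E\langle x,s\rangle\approx\frac{2m\kappa}{\gamma}\,\mathbb E|r|^2\approx\eta aP.$$
The non-linear share lies almost entirely in $\ker J$ and provokes no such response. The net change is $\eta^2P(1-2a)$. When this is negative, the memorising branch shrinks and the useful feature takes over.

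### 3.5 Closing the Gap

> **Corollary 1.** Consider the setting of Theorem 2 with an odd number $M$ of workers.
>
> 1. signSGD with one worker has limiting test error zero. So does averaging the $M$ signs.
> 2. For every $M\ge3$, signSGD with majority vote has positive limiting test error. So does every rule in our class that returns $\pm1$ as a symmetric function of the current signs.
> 3. For the rules in part 2, weight decay $\Lambda>0$ gives limiting test error
> $$\Big(1+\frac{N(1-a)\sqrt{2\Lambda}}{(1-2a)^{3/2}}\Big)^{-2}.$$
> 4. Signum with majority vote has limiting test error zero for every $M$ and every $\beta\in[1/5,1)$.

Both remedies suggested by Bernstein et al. therefore help. Momentum works because the non-linear part of a sign decorrelates faster than its linear part. It costs no extra communication.

## 4 Discussion and Conclusion

We have found the slow dynamics of scale-free optimisers, and shown that the aggregation rule alone can decide whether a network generalises. The linear share can be computed from the rule before any training.

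The results have limits. The noise is label noise rather than mini-batch sampling noise. The limits are taken in sequence, without joint rates, and we have run no experiments. Theorem 1 is general, but the threshold $1/2$ is proved for one architecture. The default momentum of Bernstein et al. is $\beta=0.9$, which lies on the safe side of that threshold, so the threshold does not explain their Imagenet gap. The diffusion in Remark 3 of Section 3.2 persists at that momentum and is a candidate explanation. Finding the threshold for deeper networks is a natural next step.

## Appendix A: Proofs

### A.1 Scale-Free Rules

**Examples.** In Signum and Lion, each worker takes the sign of an average with geometrically decaying weights and positive weight on the newest input. The remote history shifts this average by at most $Cq^\ell\|y\|$. The average has bounded density, so the sign flips with probability $O(q^\ell\|y\|)$. This gives fading memory for any bounded function of the signs. The gain of a majority or a mean is positive by monotonicity.

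In Adam, the update $\mathsf m/\sqrt{\mathsf v}$ is bounded because $\beta_1^2<\beta_2$. With $q=\beta_2^{1/4}$, the remote history changes $\mathsf m$ and $\sqrt{\mathsf v}$ by $O(q^{2\ell}\|y\|)$. It therefore changes the update by $O(\min\{1,q^{2\ell}\|y\|/|z_1|\})$, whose mean is $O(q^\ell\|y\|^{1/2})$. Conditioning on the magnitudes of the inputs gives $\mathbb E[Fz_l]=(1-\beta_1)\beta_1^{l-1}\mathbb E[z_l^2/\sqrt{\mathsf v}]$, so $\kappa>0$.

**The series.** By fading memory and boundedness, truncating $s_0$ to its latest $l$ inputs changes it by $O(q^{l/4})$ in $L^4$. The truncation is independent of $s'_{-l}$, which has mean zero. We may therefore subtract it in the terms of $Q$ and $\psi$ with lag $l$.

Mehler's formula states that $\mathbb E[\phi(z)\chi(z')]=\sum_j\rho^j\langle\phi_j,\chi_j\rangle$, where $\phi_j,\chi_j$ are the Hermite components of degree $j$. By Cauchy–Schwarz, $Q$ and $\psi$ are power series with absolutely summable coefficients. Only odd powers occur, since $F$ is odd.

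Each coefficient of $Q$ is the sum of the autocovariances of a stationary sequence, and so is non-negative. The first is at least $\kappa^2/M$. It follows that $L\succeq0$, $L_{ii}=1-a$ and $|L_{ii'}|\le(1-a)|\rho_{ii'}|^3$.

### A.2 Proof of Theorem 1

Replacing $r$ by $r/\sigma$ leaves (2) unchanged and, since $F$ is scale-free, reduces (1) to $\sigma=1$. Fix a compact set $\mathcal K$ of regular points with $x_0$ in its interior. Put $\ell=\lceil\log^2\eta\rceil$, and let $\tilde O$ hide powers of $\ell$. Let $\mathbb E_k$ condition on everything before step $k$. Call step $k$ *good* if $x_k\in\mathcal K$, $|r(x_k)|\le\eta^{0.4}$, and all earlier gradients are at most $1/\eta$. Write $\Sigma=aVV^\top+L$.

**Lemma 1.** Suppose step $k_0=k-\ell$ is good, and put $S_j=\sum_{k_0\le j'<j}s_{j'}$. With all coefficients evaluated at $x_{k_0}$, there is $\nu\in\mathbb R^n$ with $|\nu|=\tilde O(\eta)$ such that
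$$\mathbb E_{k_0}s_k=V(\kappa r+\nu)-\eta e+\tilde O(\eta^{1.2}),\tag{4}$$
$$\mathbb E_{k_0}\big[(S_k+\tfrac12s_k)s_k^\top\big]=\tfrac12\Sigma+\tilde O(\eta^{0.4}).\tag{5}$$

*Proof.* Divide the inputs of coordinate $i$ by $D_i(x_{k_0})$, which does not change $F$, and call them $z_j$. Put $\mu=V_i\cdot r$. For $k_0\le j\le k$, given the past, $z_j$ has independent $\mathcal N(\mu_j,\tau_j^2)$ entries with
$$\mu_j-\mu=-\eta V_i\cdot JS_j+\tilde O(\eta^{1.4}),\qquad\tau_j-1=-\eta\nabla\log D_i\cdot S_j+\tilde O(\eta^2).$$

For a pair of coordinates $i,i'$, define a *reference law*. It keeps the history before $k_0$, and makes the later inputs standard Gaussian, independent across steps and workers, with correlation $\rho_{ii'}$. For $i\ne i'$ this correlation is bounded away from $\pm1$. Each step thus contributes $O(\eta^{0.8})$ to the relative entropy of the true law from the reference law. By Pinsker's inequality, they are within $\tilde O(\eta^{0.4})$ in total variation.

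For a single coordinate, each step likewise has $\chi^2$ divergence $O(\eta^{0.8})$, so the likelihood ratio is bounded in $L^2$. By fading memory and Cauchy–Schwarz, we may replace $s_{k,i}$ by $\bar F=F(z_k,\dots,z_{k_0},0)$ at a cost smaller than any power of $\eta$. We call such errors negligible.

Replace $z_k,z_{k-1},\dots,z_{k_0}$, one at a time, by independent vectors with $\mathcal N(\mu,1)$ entries. After all replacements, the mean of $\bar F$ is an odd function of $\mu$ with third derivative $\tilde O(1)$. It therefore equals $\kappa\mu+\tilde O(\eta^{1.2})$.

Expanding the Gaussian density in $L^1$ shows that undoing replacement $j$ adds
$$\mathbb E_{k_0}\big[(\mu_j-\mu)\alpha_j+(\tau_j-1)\alpha_j'\big]+\tilde O(\eta^{1.4}).$$
Here $\alpha_j$ and $\alpha'_j$ are the reference expectations of $\bar F\sum_wz_{j,w}$ and $\bar F(|z_j|^2-M)$, given the inputs before $j$. Both are bounded.

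It remains to compute the means of $\alpha_js_{j',i'}$ and $\alpha'_js_{j',i'}$ for $j'<j$. They enter with a factor $\eta$, so we may use the reference law. There are two cases.

- If $j'<k-\ell/2$, the dependence of $\bar F$ on inputs up to time $j'$ is negligible, so the means factorise. The first is $\mathbb E\alpha_j\,\mathbb Es_{j',i'}$. The second is zero, because $\bar F$ is odd.
- If $j'\ge k-\ell/2$, the dependence of $s_{j',i'}$ on the history before $k_0$ is negligible. The first mean is zero by parity, as is $\mathbb E\alpha_j\,\mathbb Es_{j',i'}$. The second is the term of $\psi(\rho_{ii'})$ with $l=k-j$ and $l'=k-j'$.

The reference means $\mathbb E\alpha_j$ and $\mathbb Es_{j'}$ do not depend on $i$. So the $\alpha$ terms sum to $V_i\cdot\nu$, with $\nu=-\eta J\sum_{j'<j}\mathbb E\alpha_j\,\mathbb Es_{j'}$. The $\alpha'$ terms sum to $-\eta e_i$. This proves (4).

For (5), apply the same two cases to $s_{j',i'}s_{k,i}$. The result is half of the series for $Q(\rho_{ii'})$, whose terms are symmetric in the lag. ∎

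**The residual stays small.** Before the first step that is not good, (4) gives, for some $c>0$ and $k\ge\ell$,
$$|r(x_{k+1})|^2\le(1-c\eta)|r(x_k)|^2+\zeta_k+\tilde O(\eta^2).$$
Here $\zeta_k=-2\eta\,(J^\top r)(x_{k-\ell})\cdot(s_k-\mathbb E_{k-\ell}s_k)$ if step $k-\ell$ is good, and $\zeta_k=0$ otherwise. The first $\ell$ steps move the iterate by only $\tilde O(\eta)$.

Along each residue class modulo $\ell+1$, the $\zeta_k$ are martingale differences of size $O(\eta^{1.4})$. By Azuma's inequality and a union bound, with probability tending to one,
$$\sum_{j\le k}(1-c\eta)^{k-j}\zeta_j=\tilde O(\eta^{0.9})\quad\text{for all }k\le T/\eta^2.$$
Hence $|r|^2=\tilde O(\eta^{0.9})$, which is below $\eta^{0.8}$. Gaussian tails control the gradients. So, with probability tending to one, every step is good until the iterate leaves $\mathcal K$.

**Removing the fast drift.** Let $\partial_w$ denote the derivative in direction $w$, and define
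$$\Phi(x)=x-Gr+\int_0^\infty\big(\partial_{Ve^{-Kt}r}G\big)e^{-Kt}r\,dt.$$
In the direction $Vr$, the residual has derivative $Kr$. The first two terms of $\Phi$ then have derivative $-(\partial_{Vr}G)r$, and the integral has derivative $(\partial_{Vr}G)r+O(|r|^3)$. Therefore
$$\nabla\Phi\,V=O(|r|),\qquad\nabla\Phi\,Vr=O(|r|^3).$$

For smooth $\phi$, put $\Psi=\phi\circ\Phi$ and $Z_k=\mathbb E_k\Psi(x_{k+\ell})$. At good steps, $Z_k=\phi(x_k)+o(1)$. Taylor expansion about $x_k$ and Lemma 1 give
$$\mathbb E_k[Z_{k+1}-Z_k]=\eta^2\big(\mathcal L\phi(x_k)+o(1)\big),\qquad\mathcal L\phi=\nabla\Psi\cdot(e-\lambda x)+\tfrac12\nabla^2\Psi:\Sigma,$$
uniformly.

We now use the perturbed test function criterion (Ethier and Kurtz, 1986, Theorem 3.9.4 and Section 4.8). It states that if processes in a compact set admit such a $Z$ for every smooth $\phi$, with $\mathcal L\phi$ continuous, then they are tight and their limits solve the martingale problem for $\mathcal L$. We apply it to the iterates stopped at the first step that is not good. Every limit is continuous, lies in $\Gamma$, and solves the martingale problem until it leaves the interior of $\mathcal K$.

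**Identifying the generator.** On $\Gamma$ we have $\nabla\Phi=\Pi$. Since $\Pi V=0$, the diffusion matrix is $\Pi L\Pi^\top$. Also,
$$\tfrac12\nabla^2\Phi[w,w]=-\tfrac12G\nabla^2r[w,w]-(\partial_wG)Jw+\int_0^\infty\big(\partial_{Ve^{-Kt}Jw}G\big)e^{-Kt}Jw\,dt.$$

First apply $\Pi$ to this expression. Use $\Pi G=0$, $\Pi\,\partial_wG=\Pi(\partial_wV)K^{-1}$ and $\mathcal T(wc^\top)=(\partial_wV)c$. Contracting with $\Sigma$ gives
$$\Pi\,\mathcal T\big((VX_\Sigma-\Sigma J^\top)K^{-1}\big),\qquad KX_\Sigma+X_\Sigma K=J\Sigma J^\top.$$
Since $X_\Sigma=\frac a2K+X$, the argument of $\mathcal T$ is $-\frac a2V+Y$.

Next apply $J$ instead. Differentiating $JG=I$ gives $J\partial_wG=-\nabla^2r[w,G\,\cdot\,]$. Since $V=GK$, the integral becomes $-\frac12\nabla^2r[GJw,GJw]$, and the three terms sum to $-\frac12\nabla^2r[\Pi w,\Pi w]$.

As $I=\Pi+GJ$, we obtain (2). Its drift and diffusion matrix are smooth on the regular set, so its law is unique up to exit. Exhausting the regular set by compact sets and applying the portmanteau theorem completes the proof. ∎

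### A.3 Proof of Theorem 2

By Theorem 1, it suffices to analyse (2), with time rescaled so that the drift is divided by $d$ and the noise by $\sqrt d$. Constants may depend on $N,T,\gamma_0,\Lambda$ and $F$, but not on $m$ or $d$. The symbol $o(1)$ refers to convergence in probability as $d\to\infty$ with $m$ fixed, uniformly in time. We write $\|\cdot\|$ for the operator norm. Every statement about $u_j$ has a symmetric counterpart for $v_j$.

Let $h\in\mathbb R^n$ now denote the vector of useful features divided by $\sqrt n$, so $|h|=1+o(1)$. Put $\mathcal A(W)_\mu=\langle A_\mu,W\rangle/\sqrt n$. Then $r=(b-b_*)h+\mathcal A(W)$.

Let $R(v)$ and $R'(u)$ be the $d\times n$ matrices with columns $A_\mu v/\sqrt n$ and $A_\mu^\top u/\sqrt n$. The $u_j$ block of $J^\top$ is $R(v_j)/m$. Let $\Delta_i(v)$ be the norm of row $i$ of $R(v)$.

**Step 1: the data.** With probability tending to one, for all unit vectors $v$,
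$$\|R(v)\|\le C,\quad\tfrac12\le\Delta_i(v)\le2,\quad\sum_i(\Delta_i(v)-1)^2\le C,\quad H:=\frac1n\sum_\mu A_\mu A_\mu^\top=d(I+o(1)).\tag{6}$$
The first bound is a net argument for a Gaussian trilinear form. The second and fourth hold because a $k\times d$ Gaussian matrix has singular values within $\sqrt d+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$.

For the third, fix unit vectors $c,v$. By Bernstein's inequality, $|\sum_ic_i(\Delta_i(v)^2-|v|^2)|$ exceeds $t\ge1$ with probability $e^{-\Omega(nt)}$. The sum is linear in $c$ and quadratic in $v$, so nets of size $e^{O(d)}$ suffice.

By (6), $|\mathcal A(Z)|\le C\sqrt d\,|Z|_F$ for every matrix $Z$. Also, the $u_j$ block of $V$ has norm $O(1)$, and is $O(1)$-Lipschitz in $v_j$ in operator norm while $|v_j|$ stays bounded below.

**Step 2: a Gaussian reference process.** Put $\omega=a/(2\gamma^2)+\Lambda$. Using the Brownian motion of (2), let
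$$d\bar u_j=-\omega\bar u_j\,dt+\sqrt{(1-a)/d}\;dB_{u_j},$$
started from the uncorrected Gaussian weights. By (3), the vectors $\bar u_j(t),\bar v_j(t)$ are independent $\mathcal N(0,\gamma^2I/d)$, and independent of the data. At these weights:

- The vectors have norm $\gamma+o(1)$. Their entries and pairwise inner products are $o(1)$.
- The quantities $\Delta_i(\bar v_j)-\gamma$, $\ h\cdot\mathcal A(\bar u_j\bar v_j^\top)$, $\ |R(\bar v_j)h|_\infty$ and all off-diagonal $\bar\rho_{ii'}$ are uniformly $o(1)$.
- $\frac1m\sum_jR(\bar v_j)^\top R(\bar v_j)=(\gamma^2/N)I+O(m^{-1/2})$.

The first item is Gaussian concentration. For the second, condition on the weights. Any two rows of $J^\top$ then consist of $n$ independent Gaussian pairs with correlation $o(1)$, and a union bound applies. The third is the singular value bound for the stacked $md\times n$ matrix.

By (6), these quantities are Lipschitz in the weights, uniformly in $d$. The reference paths have a modulus of continuity independent of $d$. So the estimates hold uniformly on $[0,T]$.

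Put $\varepsilon(t)=\max_j(|u_j-\bar u_j|+|v_j-\bar v_j|)$. The initial correction to $u_j$ is $R(\bar v_j)p$, where
$$\Big(\frac1m\sum_jR(\bar v_j)^\top R(\bar v_j)\Big)p=b_*h-\mathcal A(\bar W).$$
Since $|\mathcal A(\bar W)|=O(m^{-1/2})$, we get $\varepsilon(0)=O(b_*)$. We stop the process if $\varepsilon$ reaches $m^{-3/8}$.

**Step 3: the coefficients before stopping.** Steps 1 and 2 give
$$K=hh^\top+\frac{2\gamma}NI+O(m^{-3/8}),\qquad\|J\|\le C,\qquad|J|_F\le C\sqrt{d/m}.\tag{7}$$
So $K^{-1}$ and each block of $G$ have norm $O(1)$.

Restricted to one block, a row of $\rho$ has Euclidean norm $O(1)$ and lies within $O(\varepsilon)$ of the same row of $\bar\rho$. The absolute cubes of its off-diagonal entries therefore sum to $O(\varepsilon^3)+o(1)=O(m^{-9/8})$. In particular, the point is regular.

Write $L=(1-a)(I+E)$, with $E=0$ if $a=1$. Then $\|E\|=O(m^{-1/8})$, and each block row of $E$ has Frobenius norm $O(\sqrt d\,m^{-5/8})$. The latter bound also holds for $(I+E)^{1/2}-I$, whose square is at most $E^2$. We now treat the terms of (2) in turn.

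*Noise.* By (7), the $u_j$ block row of $\Pi L^{1/2}$ differs from that of $\sqrt{1-a}\,I$ by $O(\sqrt{d/m})$ in Frobenius norm. So the martingale part of $u_j-\bar u_j$ has quadratic variation $O(1/m)$. That of $b$ has quadratic variation $O(1/d)$.

*Normal drift.* The $(u_j,v_j)$ block of $\Pi L\Pi^\top$ has Frobenius norm $O(\sqrt{d/m})$. Since $\nabla^2r:Z=\frac2m\sum_j\mathcal A(Z_{u_jv_j})$ for symmetric $Z$, this drift is $O(m^{-1/2})$ on each block and on $b$, after division by $d$.

*Memory.* For a coordinate $i$ of $u_j$, the function $\log D_i$ depends only on $v_j$ and has gradient $O(1)$. Since $|\psi(\rho)|\le C|\rho|$, we have $|e_i|\le C$. Each block of $e/d$ is therefore $o(1)$.

*The map $\mathcal T$.* Let $Z^v$ be the $v_j$ block of $Z$, with columns $Z^v_\mu$, and write $v=v_j$. Differentiating the normalised rows of $R(v)$ gives
$$\mathcal T(Z)_{u_j}=\mathrm{diag}(\Delta(v))^{-1}\Big(\frac1{\sqrt n}\sum_\mu A_\mu Z^v_\mu-\chi\Big),\qquad\chi_i=\nabla\Delta_i(v)\cdot Z^vV_i.$$
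The sum, with its factor $1/\sqrt n$, has norm at most $\|H\|^{1/2}|Z^v|_F$, and $|\chi|\le C|Z^v|_F$.

By (7), $X$ and each block of $Y$ have Frobenius norm $O(\sqrt{d/m})$. Hence each block of $\mathcal T(Y)/d$ is $O(m^{-1/2})$. For $Z=V$, the third bound in (6) shows that $Z^v$ is within $O(1)$ of $R'(u_j/|u_j|)$ in Frobenius norm. The bracket is then $Hu_j/|u_j|+O(\sqrt d)$.

The $b$ coordinates of $e$ and $\mathcal T$ vanish. Altogether, up to $O(m^{-1/2})$ on each block and on $b$, the drift is $\Pi c=c-GJc$, where
$$c_b=-\Lambda b,\qquad c_{u_j}=-\omega u_j+\delta_j+O(m^{-1/2}),$$
$$\delta_j=\frac a2\Big(\frac1{\gamma^2}-\frac1{|u_j||v_j|}\Big)u_j+\frac{a\,w_j\odot u_j}{2|u_j||v_j|}.$$
Here $\odot$ is the entrywise product and $w_{j,i}=1-1/\Delta_i(v_j/|v_j|)$, so $|w_j|\le C$ by (6).

We need two bounds on $\delta_j$:
$$|\delta_j|\le C\varepsilon+o(1),\qquad|\delta_j\cdot R(v_j)h|\le C\varepsilon^2+o(1).\tag{8}$$
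The scalar in the first term of $\delta_j$ is $O(\varepsilon)+o(1)$. By Step 2, so are $|u_j|_\infty$ and $u_j\cdot R(v_j)h=h\cdot\mathcal A(u_jv_j^\top)$. This gives the first bound, and the second bound for the first term. For the second term, each of $u_j$ and $R(v_j)h$ is a bounded vector with $o(1)$ entries plus a vector of norm $O(\varepsilon)$. Expanding the product proves (8).

**Step 4: the process does not stop.** On $\Gamma$ we have $\mathcal A(W)=(b_*-b)h$. Pairing with $h$ gives $|b_*-b|\le C\varepsilon+o(1)$. By (8),
$$Jc=-\big(\Lambda b+2\omega(b_*-b)\big)h+\zeta,\qquad|\zeta|\le C(\varepsilon+m^{-1/2}),\quad|h\cdot\zeta|\le Cm^{-1/2}.\tag{9}$$
The drift of $u_j-\bar u_j$ is therefore $O(\varepsilon+b_*)$.

By the Burkholder–Davis–Gundy inequality with exponent $12$, its martingale part exceeds $b_*$ with probability $O(m^{-6/5})$. A union bound over the $2m$ blocks and Gronwall's inequality give $\varepsilon\le Cb_*$, with probability $1-O(m^{-1/5})-o(1)$. For large $m$ this is below $m^{-3/8}$, so the process does not stop before $T$.

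**Step 5: the test error.** The $b$ row of $V$ is $h/|h|$. By (7) and (9), the drift of $b$ is
$$-\Lambda b+\frac{\Lambda b+2\omega(b_*-b)}{1+2\gamma/N}+O(m^{-1/2}).$$
Thus $1-b/b_*$ satisfies the equation for $\theta$ in (3), with drift error $O(m^{-1/10})$ and martingale part $o(1)$. By Gronwall's inequality, it is within $O(m^{-1/10})$ of $\theta$.

The matrices with columns $\bar u_j$ and $\bar v_j$ have operator norm $O(1)$. Expanding $W$ about them gives $|W|_F\le C(m^{-1/2}+\varepsilon^2)$. Hence $\mathcal E=\theta^2+O(m^{-1/10})$, which proves the convergence claim. The training loss vanishes because the limit lies in $\Gamma$.

**Step 6: the threshold.** Suppose $a\ge1/2$. Then $\gamma$ is non-increasing and $\int_0^{T_*}\gamma^{-2}dt=\infty$. Either $\Lambda=0$ or $\gamma\to0$, so the ratio of the source term in (3) to the decay rate tends to zero. Hence $\theta\to0$.

Suppose $a<1/2$. If $\Lambda=0$, separating variables gives the formula in Remark 1 of Section 3.3, whose limit is positive. If $\Lambda>0$, then $\gamma^2\to\gamma_\infty^2=(1-2a)/(2\Lambda)$, and
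$$\theta\to\Big(1+\frac{N(1-a)}{(1-2a)\gamma_\infty}\Big)^{-1}>0.\tag{10}$$
∎

### A.4 Comparison with SGD

For SGD on the averaged gradient, without weight decay, the slow limit is the flow
$$\dot x=-\frac{\sigma^2}{4M}\,\Pi\,\nabla|J|_F^2,\qquad\Pi=I-J^\top(JJ^\top)^{-1}J$$
(Katzenberger, 1991; Li et al., 2022). On the clock $t=\sigma^2d\eta^2k/(Mm^2)$, this reads $\dot x=\Pi c$ with $c_b=0$ and $c_{u_j}=-Hu_j/(2d)=-u_j/2+o(1)$.

Take $\bar u_j(t)=e^{-t/2}\bar u_j(0)$ and stop as before. Then $JJ^\top=hh^\top+K_1/m$, where $K_1$ and $K_1^{-1}$ have norm $O(1)$. Also $Jc=-(b_*-b)h+o(1)$. By the Sherman–Morrison formula, $(JJ^\top)^{-1}h$ has norm $O(1)$, and its inner product with $h$ is $1-O(1/m)$.

So $\dot b=(1-O(1/m))(b_*-b)+o(1)$, and the projection changes each $\dot u_j$ by $O(b_*/m)$. Hence $\varepsilon=O(b_*)$ throughout, and the bound on $W$ in Step 5 gives $\mathcal E\to e^{-2t}$. ∎

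### A.5 Proof of Corollary 1

Let the server apply an odd function $f$ to the $M$ signs, scaled so that $\mathbb Ef^2=1$. Gaussians with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$. Since the workers are independent, a rule without momentum has
$$Q_0(\rho)=\sum_{S}\hat f(S)^2\Big(\frac2\pi\arcsin\rho\Big)^{|S|},\qquad a_0=\frac2\pi\sum_{w}\hat f(\{w\})^2.$$
For one worker or for the mean, the last sum is $1$. This proves part 1.

For majority, the last sum is $\mathsf W_M=M\,4^{1-M}\binom{M-1}{(M-1)/2}^2$. We have $\mathsf W_3=3/4$ and $\mathsf W_{M+2}/\mathsf W_M=M(M+2)/(M+1)^2<1$. By Stirling's formula, $\mathsf W_M\to2/\pi$. So for odd $M\ge3$,
$$\frac4{\pi^2}<a_0\le\frac3{2\pi}<\frac12.$$
For any symmetric $\pm1$-valued $f$ of uniform signs $y_w$, we have $|\hat f(\{w\})|\le\mathbb E|\sum_wy_w|/M$, with equality for majority. This proves part 2. Part 3 is (10).

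With momentum $\beta$, the momenta at lag $k$ have correlation $\rho\beta^{|k|}$. Before normalisation, $Q(\rho)=\sum_kQ_0(\rho\beta^{|k|})$. This multiplies the coefficient of $\rho^j$ by $(1+\beta^j)/(1-\beta^j)$, which decreases in $j$. All non-linear terms have $j\ge3$, so
$$\frac a{1-a}\ge\frac{a_0}{1-a_0}\cdot\frac{1+\beta+\beta^2}{1-\beta+\beta^2}.$$
The last factor increases with $\beta$ and equals $31/21$ at $\beta=1/5$. The right side is therefore at least $\frac4{\pi^2-4}\cdot\frac{31}{21}>1$, so $a>1/2$. This proves part 4. ∎
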